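# Fair k-Center Clustering Without Linear Programming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fair k-center asks for k clusters of small radius in which the share of every demographic group lies between given bounds. For general bounds, the known polynomial-time constant-factor algorithms solve a linear program (LP). Bera, Das, Galhotra and Kale identified this LP as the obstacle to scaling, and compressed it into a *weighted fair assignment* instance solved on one central machine. We ask whether the LP and the central machine are needed at all.

For weighted fair assignment there is a sharp threshold: ratio 3 needs only maximum flow, while every smaller ratio is as hard as general linear programming. The algorithm rests on the fact that any clustering can be made fair, up to additive violation less than one, without changing its centers or its cluster sizes. Its cost grows by at most twice the fair optimum. This gives a 4-approximation for fair k-center in time $(nk)^{1+o(1)}$. It also gives a 4-approximation in $O(\log n)$ MapReduce rounds with $n^\delta$ memory per machine for every k, and this round bound is conditionally optimal. For fair k-median and k-means, it removes the LP with no loss in the best known ratio.

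**KEYWORDS:** fairness, k-center clustering, network flows, massively parallel computation

## 1 INTRODUCTION

Clustering often decides how people are grouped, and group fairness requires each cluster to represent each protected group adequately. Chierichetti et al. [10] introduced the problem for two groups. Ahmadian et al. [1] allowed many groups with upper bounds on their shares. Bera, Chakrabarty, Flores and Negahbani [4] and Bercea et al. [6] allowed arbitrary lower and upper bounds. With a small additive violation of these bounds, the best polynomial-time ratio for k-center is 3 [6, 16]. For the other $\ell_p$ objectives in general metrics it is $\rho+2$, where $\rho$ is the ratio available without fairness [4].

These algorithms solve an LP with up to $nk$ or more variables, and work on scalability has concentrated on making it smaller. Harb and Lam [16] merge points that can reach the same centers. Bera, Das, Galhotra and Kale [5] replace the data by a weighted summary and solve the LP for WEIGHTED FAIR ASSIGNMENT on a single machine. They obtain ratio 9 in two rounds of massively parallel computation (MPC) and ratio $7+\varepsilon$ in two streaming passes. Wu et al. [21] and, in doubling metrics, Ceccarello et al. [9] bring the distributed ratio down to $3+\varepsilon$.

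Flows and matchings are known to suffice in special cases, such as two groups with balance $1/t$ [10] or exactly prescribed shares [6, 7]. For general bounds, every polynomial-time constant-factor algorithm we know of keeps the LP. When k is large, even the compressed LP is expensive and may not fit on one machine. We determine when it can be dropped.

**Our Contributions.** Call a clustering *nearly fair* if its additive violation is less than 1. Let $OPT_f$ be the optimal cost of an exactly fair k-clustering of the n input points, and let $\Gamma$ be the set of groups.

**THEOREM 1.1.** *Fix $p\in\{1,2,\dots\}\cup\{\infty\}$. Any k-clustering of $\ell_p$ cost $R$ can be turned, deterministically in time $(nk)^{1+o(1)}$, into a nearly fair clustering with the same centers, the same cluster sizes, and cost at most $R+2\,OPT_f$. In particular,* FAIR k-CENTER *has a nearly fair 4-approximation in time $(nk)^{1+o(1)}$.*

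For k-center, we pay one more unit in the ratio than the LP-based algorithms. In return the running time is almost optimal, since $\Omega(nk)$ distance queries are necessary even without fairness [3]. For k-median and k-means, we match the ratio of [4] with one minimum-cost flow. Because sizes are preserved, fairness also combines with capacities, and the recent ratios of Funk et al. [13] for doubly constrained k-median and k-means improve (Section 3.2).

The next result locates the ratio at which an LP becomes necessary. Here n is the total weight, and $E$ is the set of point–center pairs at distance at most $r$. These pairs are the variables of the LP in [5].

**THEOREM 1.2.** *Consider instances of* WEIGHTED FAIR ASSIGNMENT*, given together with $E$, that have a fair assignment of cost at most $r$.*

*(a) A nearly fair assignment of cost at most $3r$ can be found in time $(|\Gamma||E|)^{1+o(1)}\,\mathrm{polylog}\,n$.*

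*(b) Fix $\rho<3$ and $a,\lambda\ge1$. Suppose that, for three groups, cost $\rho r$ and violation $\lambda$ can be achieved in time $|E|^a\,\mathrm{polylog}\,n$. Then linear programs over $[0,1]^q$, with $N$ nonzero coefficients and integer data bounded by $H$, can be solved to accuracy $\varepsilon$ in time $N^a\,\mathrm{polylog}(NH/\varepsilon)$.*

To our knowledge, no such LP solver is known for any $a<2$. Finally, we remove the central machine. We know of no earlier constant-factor algorithm for general bounds that runs in polylogarithmically many rounds when k exceeds the memory of a machine.

**THEOREM 1.3.** *For every fixed $\delta>0$ and all $k$ and $\Gamma$, a nearly fair 4-approximation for* FAIR k-CENTER *can be computed with high probability in $O(\log n)$ MPC rounds, on polynomially many machines of memory $O(n^\delta)$. For $\delta<1/2$, the one-versus-two-cycles conjecture implies that constant ratio with constant violation requires $\Omega(\log n)$ rounds, even for two groups.*

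**High Level Idea.** The fairness constraints compare the load of one group at a center with the total load there. If the total loads are known, the constraints become arc capacities in a flow network. Bercea et al. [6] and Ahmadian et al. [1] use such a network for rounding, with loads read from the LP solution. Böhm et al. [7], for equally large groups and constant k, enumerate all size vectors.

We show that the sizes of *any* clustering will do. Let every point give its place to a uniformly random member of its own optimal fair cluster. In expectation, every place is now filled by a fair mixture, and every point fills exactly one place. No point moves farther than the diameter of an optimal cluster. We cannot perform this exchange, since we do not know the optimum, but it proves that the network is feasible.

Formally, the exchange is the standard gluing of transport plans. Its closest precursors in fair clustering are the reduction of Böhm et al. [7], which clusters one of several equally large groups and matches the others to it, and the rerouting of Funk et al. [13], which splits LP clusters proportionally so that no center is left empty.

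## 2 DEFINITIONS AND PRELIMINARIES

Let $U$ be a finite set of points in a metric space with distance $d$. Co-located points are allowed. Each $u\in U$ has an integer weight $w_u\ge0$ and one color $\ell(u)\in\Gamma$. Every color occurs, and $n=\sum_u w_u$. We are given bounds $0\le\alpha_\ell\le\beta_\ell\le1$ for each color $\ell$.

*Definition 2.1 (Assignment).* An assignment of $U$ to centers $C$ is a map $\phi:U\times C\to\mathbb R_{\ge0}$ with $\sum_c\phi(u,c)=w_u$ for all $u$. Its cluster sizes and color loads are
$$W_c(\phi)=\sum_u\phi(u,c),\qquad W_{c,\ell}(\phi)=\sum_{u:\,\ell(u)=\ell}\phi(u,c).$$
For finite $p$, let $\mathrm{cost}_p(\phi)=\big(\sum_{u,c}\phi(u,c)\,d(u,c)^p\big)^{1/p}$. Let $\mathrm{cost}_\infty(\phi)$ be the largest $d(u,c)$ with $\phi(u,c)>0$. Unless stated otherwise, cost means $\mathrm{cost}_\infty$.

*Definition 2.2 (Fairness).* An assignment has violation $\lambda$ if, for all $c$ and $\ell$,
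$$\alpha_\ell W_c-\lambda\le W_{c,\ell}\le\beta_\ell W_c+\lambda .$$
It is *fair* if it has violation 0. It is *nearly fair* if it is integral and $\lfloor\alpha_\ell W_c\rfloor\le W_{c,\ell}\le\lceil\beta_\ell W_c\rceil$ for all $c$ and $\ell$.

**Problem 2.3** (WEIGHTED FAIR ASSIGNMENT [5]). *Given $U$ and a fixed set $C$ of k centers, find a fair integral assignment of minimum cost.*

**Problem 2.4** (FAIR k-CENTER). *Given a set $\mathcal X$ of n points of weight 1, choose at most k centers in $\mathcal X$ and a fair integral assignment to them of minimum cost.*

As in [5], a center need not belong to its own cluster. We assume that a fair solution exists. The optimum without fairness is $OPT_v\le OPT_f$. The choices $p=1$ and $p=2$ give k-median and the square root of k-means. For finite $p$ and in Section 5.2, distances are integers bounded by a polynomial in n. The fairness bounds are rationals of $O(\log n)$ bits.

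**Fact 2.5** (van den Brand et al. [8]). *Consider a network with $\mu$ arcs whose demands, lower and upper capacities, and costs are integers bounded by $Z$ in absolute value. In deterministic time $\mu^{1+o(1)}\,\mathrm{polylog}\,Z$ one can find an integral flow of minimum cost among all fractional flows, or report that no flow exists.*

**Fact 2.6** (Gonzalez [15]). *On any $Y\subseteq\mathcal X$, farthest-first traversal finds, in time $O(|Y|k)$, at most k centers in $Y$ such that every point of $Y$ is within $2\,OPT_v$ of one of them.*

**Big Data Models.** In MPC, machines compute in synchronous rounds. In each round, a machine sends and receives at most as many words as its memory holds. The *one-versus-two-cycles conjecture* (see [14]) concerns distinguishing a cycle on $\nu$ vertices from two cycles on $\nu/2$ vertices. It states that for every fixed $\gamma<1$, randomized algorithms with $\mathrm{poly}(\nu)$ machines of memory $O(\nu^\gamma)$ need $\Omega(\log\nu)$ rounds for this task. A streaming algorithm reads the points in passes and labels them during the last pass.

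## 3 FAIR k-CENTER BY NETWORK FLOWS

Algorithm 1 takes an arbitrary integral assignment $\sigma$ and keeps only its centers and cluster sizes.

> **Algorithm 1: FlowAssign**
>
> **Input:** weighted points $U$, an integral assignment $\sigma$ to centers $C$, bounds $\vec\alpha,\vec\beta$, exponent $p$
>
> 1. Set $y_c\leftarrow W_c(\sigma)$ for each $c\in C$.
> 2. Create a node of supply $w_u$ for each $u\in U$, a node of demand $y_c$ for each $c\in C$, and a transit node for each $(c,\ell)\in C\times\Gamma$.
> 3. For each $u$ and $c$, add an arc $u\to(c,\ell(u))$ of capacity $n$ and length $d(u,c)$.
> 4. For each $c$ and $\ell$, add an arc $(c,\ell)\to c$ with lower capacity $\lfloor\alpha_\ell y_c\rfloor$, upper capacity $\lceil\beta_\ell y_c\rceil$ and length 0.
> 5. If $p<\infty$, find an integral minimum-cost flow, where the cost of an arc is its length to the power $p$. If $p=\infty$, use binary search over the lengths to find an integral flow whose longest used arc is as short as possible.
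> 6. Return $\phi$, where $\phi(u,c)$ is the flow on $u\to(c,\ell(u))$.

### 3.1 Any cluster sizes can be made fair

**LEMMA 3.1.** *Let $\sigma$ be any assignment of $U$ to $C$, and let $f$ be a fair assignment of $U$ to any set $C^\star$. There is a fair assignment $z$ of $U$ to $C$ such that $W_c(z)=W_c(\sigma)$ for all $c\in C$ and, for all $p\in[1,\infty]$,*
$$\mathrm{cost}_p(z)\le\mathrm{cost}_p(\sigma)+2\,\mathrm{cost}_p(f).$$

PROOF. For $u,v\in U$, $o\in C^\star$ and $c\in C$, put
$$\pi(u,o,v,c)=f(u,o)\cdot\frac{f(v,o)}{W_o(f)}\cdot\frac{\sigma(v,c)}{w_v},$$
with value 0 if a denominator vanishes. We have $\sum_u f(u,o)=W_o(f)$ and $\sum_o f(v,o)=\sum_c\sigma(v,c)=w_v$. Therefore
$$\sum_{v,c}\pi=f(u,o),\qquad \sum_{u,c}\pi=f(v,o),\qquad \sum_{u,o}\pi=\sigma(v,c).\tag{1}$$
Define $z(u,c)=\sum_{o,v}\pi(u,o,v,c)$.

*Sizes.* The first identity in (1) gives $\sum_c z(u,c)=w_u$, so $z$ is an assignment. The third gives $W_c(z)=\sum_v\sigma(v,c)=W_c(\sigma)$.

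*Fairness.* We can write $z(u,c)=\sum_o t_{o,c}\,f(u,o)$, where
$$t_{o,c}=\sum_v\frac{f(v,o)\,\sigma(v,c)}{W_o(f)\,w_v}\ge0$$
does not depend on $u$. Hence $W_{c,\ell}(z)=\sum_o t_{o,c}W_{o,\ell}(f)$ and $W_c(z)=\sum_o t_{o,c}W_o(f)$. Each fairness inequality for $z$ is thus a nonnegative combination of fairness inequalities for $f$.

*Cost.* We have $d(u,c)\le d(u,o)+d(v,o)+d(v,c)$. Take $L^p$ norms with respect to the measure $\pi$. The left side has norm $\mathrm{cost}_p(z)$. By (1), the three terms on the right have norms $\mathrm{cost}_p(f)$, $\mathrm{cost}_p(f)$ and $\mathrm{cost}_p(\sigma)$. Minkowski's inequality gives the bound. □

**THEOREM 3.2.** *Let $|C|\le k$, and let $f$ be any fair assignment of $U$, possibly fractional, to any centers. Algorithm 1 runs in time $(|U|k)^{1+o(1)}\,\mathrm{polylog}\,n$. It returns a nearly fair assignment $\phi$ with the cluster sizes of $\sigma$ and with $\mathrm{cost}_p(\phi)\le\mathrm{cost}_p(\sigma)+2\,\mathrm{cost}_p(f)$.*

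PROOF. Take $z$ from Lemma 3.1. Send $z(u,c)$ along $u\to(c,\ell(u))$, and send $W_{c,\ell}(z)$ along $(c,\ell)\to c$. Since $z$ is fair and has sizes $y_c$, this is a feasible fractional flow.

For finite $p$, its cost is $\mathrm{cost}_p(z)^p$. For $p=\infty$, it uses no arc longer than $\mathrm{cost}_\infty(z)$. By Fact 2.5, Step 5 finds an integral flow that is at least as good. The demands force $W_c(\phi)=y_c$, and the capacities in Step 4 then say exactly that $\phi$ is nearly fair.

The network has at most $2|U|k$ arcs, and Step 5 makes $O(\log(2|U|k))$ flow computations. □

PROOF OF THEOREM 1.1. Apply Theorem 3.2 with $U=\mathcal X$ and with $f$ an optimal fair clustering. For k-center, let $\sigma$ send each point to its nearest center from Fact 2.6. The resulting cost is at most $2\,OPT_v+2\,OPT_f\le4\,OPT_f$. □

### 3.2 Fairness together with other constraints

**COROLLARY 3.3.** *Let $\mathcal F$ be any constraint that depends only on the centers and the cluster sizes. A $\rho$-approximation for $\mathrm{cost}_p$ under $\mathcal F$ yields a $(\rho+2)$-approximation under $\mathcal F$ and fairness together. The output satisfies $\mathcal F$ exactly and is nearly fair.*

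PROOF. Let $f$ be optimal for the joint problem, and let $\sigma$ be the output of the given algorithm. Since $f$ satisfies $\mathcal F$, we have $\mathrm{cost}_p(\sigma)\le\rho\,\mathrm{cost}_p(f)$. Apply Theorem 3.2. □

For example, capacitated k-center has a 6-approximation with uniform capacities [17] and a 9-approximation with arbitrary capacities [2]. The fair versions get ratios 8 and 11, with no capacity exceeded.

Funk et al. [13] combine group fairness with a prescribed number of centers of each color, where every center must receive a point. They start from algorithms for the center constraint alone, with ratios 7.081 for k-median and 256 for k-means. They obtain 10.081 and about 325.06, with violation 2. From the same algorithms, with $\sigma$ assigning each center to itself, we obtain 9.081 and $(16+2)^2=324$, with violation less than 1. For k-center, their LP-based ratio 4 is better than the 5 that Corollary 3.3 gives.

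### 3.3 A tight example on which the algorithm achieves ratio 4

Take $k=2$ and two colors, with all bounds equal to $1/2$. On a line, place a red–blue pair at 0, four red points at 2, a red–blue pair at 3, and four blue points at 4. Centers at 0 and 3 give a fair clustering of cost 1.

Farthest-first traversal from 0 picks its second center at 4, and $\sigma$ may break ties by sending the points at 2 to the center at 0. That cluster has size 6, so it needs three blue points. Only two blue points lie at distance less than 4 from its center. The output therefore has cost 4.

## 4 THE THRESHOLD FOR WEIGHTED FAIR ASSIGNMENT

In this section we prove Theorem 1.2. Let $G=(U\cup C,E)$ be the bipartite graph of pairs at distance at most $r$.

### 4.1 Ratio 3 in almost-linear time

PROOF OF THEOREM 1.2(a). Delete points of weight zero and then isolated centers. Let $\sigma$ send all the weight of each point $v$ to an arbitrary neighbor $c_v$. Apply Lemma 3.1 with a fair assignment $f$ supported on $E$. By its construction, $z(u,c)>0$ only if there are edges $uo,vo\in E$ with $c=c_v$. Call such a pair $(u,c)$ *admissible*. Admissible pairs are at distance at most $3r$.

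Replace the arcs of Step 3 by a new layer of nodes $(o,\ell)'$, for $o\in C$ and $\ell\in\Gamma$, and the following arcs of capacity $n$:

- $u\to(o,\ell(u))'$ for each $uo\in E$;
- $(o,\ell)'\to(c_v,\ell)$ for each $vo\in E$ and each $\ell\in\Gamma$.

There is a path from $u$ to $(c,\ell)$ exactly when $\ell=\ell(u)$ and $(u,c)$ is admissible. So $z$ gives a feasible flow in this network, which has $O(|\Gamma||E|)$ arcs.

Compute an integral flow by Fact 2.5. At each new node, pair the incoming amounts with the outgoing amounts greedily. Each pairing step exhausts an arc, so there are $O(|\Gamma||E|)$ steps. The result is a nearly fair assignment supported on admissible pairs. □

### 4.2 Smaller ratios are as hard as linear programming

With no violation, ratios below 3 are NP-hard [6, 7], and the proof in [7] uses three-dimensional matching. With constant violation, the LP achieves ratio 1 in polynomial time, so the question is one of running time. Průša and Werner [20] showed that the LP relaxation of three-dimensional matching is as hard as general LP; see [11] for a similar result on two-commodity flow. We follow this idea. Our reduction must also produce an exactly fair *integral* solution and tolerate violation in the output, so we give it in full.

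**Problem 4.1** (LP FEASIBILITY). *The input consists of an integer matrix $A$ with $q$ columns, $N$ nonzero entries and no zero row or column, an integer vector $b$, and $\varepsilon\in(0,1)$. All entries have absolute value at most $H$, where $H\ge2$. Given that $Ax\le b$ has a solution in $[0,1]^q$, find $x\in[0,1]^q$ with $Ax\le b+\varepsilon\mathbf 1$.*

This is the problem meant in Theorem 1.2(b). A linear objective can be handled by bisection.

We first pass to equations with coefficients $\pm1$. Let $L=\lfloor\log_2H\rfloor$, and let $I_{ij}$ be the set of positions of the ones in the binary expansion of $|A_{ij}|$. Consider the following system in nonnegative variables:
$$\xi_{j,0}+s_j=M,\tag{2a}$$
$$\xi_{j,h}-\xi'_{j,h}=0,\qquad \xi_{j,h+1}-\xi_{j,h}-\xi'_{j,h}=0\qquad(0\le h<L),\tag{2b}$$
$$\sum_j\mathrm{sgn}(A_{ij})\sum_{h\in I_{ij}}\xi_{j,h}+t_i=Mb_i+NH.\tag{2c}$$
Here $j$ ranges over the columns of $A$ and $i$ over its rows. The number $K=O(N\log H)$ of nonzero coefficients does not depend on $M$. We set
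$$\eta=5K^2\lambda,\qquad M=\lceil5NH\eta/\varepsilon\rceil,\qquad B=3NHM.$$

**Claim 4.2.** *System (2) has an integer solution with all values in $[0,B]$. If nonnegative reals satisfy every equation of (2) up to error $\eta$, then $x_j=\min\{1,\xi_{j,0}/M\}$ solves Problem 4.1.*

PROOF. Let $x^\star\in[0,1]^q$ satisfy $Ax^\star\le b$, and set $\xi_{j,h}=\xi'_{j,h}=2^h\lfloor Mx^\star_j\rfloor\le HM$. Then (2b) holds, and (2a) determines an integer $s_j\in[0,M]$. Equation (2c) determines the integer
$$t_i=Mb_i+NH-\sum_jA_{ij}\lfloor Mx_j^\star\rfloor .$$
Since $\sum_j|A_{ij}|\le NH$, we have $0\le t_i\le MH+NH+NHM\le B$.

For the second statement, fix $j$ and let $e_h=|\xi_{j,h}-2^h\xi_{j,0}|$. Then $e_0=0$, and (2b) gives $e_{h+1}\le2e_h+2\eta$. Hence $e_h\le(2^{h+1}-2)\eta$. From (2c) and $t_i\ge0$ we get
$$\sum_jA_{ij}\xi_{j,0}\le Mb_i+NH+\eta+2NH\eta .$$
By (2a), $|Mx_j-\xi_{j,0}|\le\eta$. Therefore $M(Ax)_i\le Mb_i+5NH\eta\le M(b_i+\varepsilon)$. □

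**The instance.** The colors are red, green and blue, and all bounds equal $1/3$. We build $G$ as follows.

1. For each variable of (2) that occurs in $m$ equations, create its own centers $c_1,\bar c_1,\dots,c_m,\bar c_m$. For each $t\le m$, add a red point adjacent to $c_t$ and $\bar c_t$, and a green point adjacent to $\bar c_t$ and $c_{t+1}$. Indices are taken modulo $m$, and these points have weight $B$.
2. For each equation with right side $e$ and $g$ negative coefficients, add a blue point of weight $e+gB$. If the equation contains the $t$-th occurrence of a variable, join this point to that variable's $c_t$ when the coefficient is $+1$, and to its $\bar c_t$ when the coefficient is $-1$.
3. Join one more blue point to the $K$ centers that have no blue neighbor yet. Choose its weight so that the total blue weight is $KB$.

There are $2K$ centers, and each has exactly one neighbor of each color. Thus $|E|=6K$ and $n=3KB$. Let $d$ be the shortest-path distance in $G$, capped at 3, and let $r=1$. Every center has degree 3, so after near-linear preprocessing a distance query takes logarithmic time.

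**Claim 4.3.** *All weights are nonnegative, and there is a fair integral assignment of cost 1.*

PROOF. Take the integer solution from Claim 4.2. For a variable with value $\xi$, set $y(c_t)=\xi$ and $y(\bar c_t)=B-\xi$ for all $t$. These are nonnegative integers, and their sum over all centers is $KB$.

Let every point send $y(c)$ to each of its neighbors $c$. Red and green points send $B$ in total. The blue point of an equation sends $e+gB$, because the equation holds. The last blue point sends the rest of $KB$. So every point sends exactly its weight, and every center $c$ receives $y(c)$ of each color. □

**Claim 4.4.** *An assignment $\phi$ with cost less than 3 and violation $\lambda$ yields nonnegative values that satisfy (2) up to error $\eta$.*

PROOF. Since $G$ is bipartite, $\phi$ is supported on $E$. Put $y(c)=W_c(\phi)/3$. Each center has one neighbor of each color, so
$$|\phi(u,c)-y(c)|\le\lambda\quad\text{for all }uc\in E.\tag{3}$$
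Applying (3) to the red and green points shows that $y(c_t)+y(\bar c_t)$ and $y(\bar c_t)+y(c_{t+1})$ are both within $2\lambda$ of $B$.

Give each variable the value $\xi=y(c_1)$, using its own center $c_1$. By induction on $t$, every $y(c_t)$ is within $4K\lambda$ of $\xi$, and every $y(\bar c_t)$ is within $4K\lambda$ of $B-\xi$.

The blue point of an equation has at most $K$ neighbors and sends them $e+gB$ in total. By (3), the equation therefore holds up to error $K(\lambda+4K\lambda)\le\eta$. □

PROOF OF THEOREM 1.2(b). The instance has $|E|=O(N\log H)$ and $\log n=O(\log(NH/\varepsilon))$, and it can be built in near-linear time. By Claim 4.3, the assumed algorithm returns an assignment with cost at most $\rho<3$ and violation $\lambda$. Claims 4.4 and 4.2 turn this assignment into a solution of Problem 4.1. □

## 5 FAIR k-CENTER IN THE MPC AND STREAMING SETTINGS

### 5.1 Replacing the LP on the central machine

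**COROLLARY 5.1.** *Replace the LP in the algorithms of [5] by Algorithm 1. With the same summaries, this gives a nearly fair 10-approximation in two MPC rounds on $m$ machines, and a nearly fair $(8+\varepsilon)$-approximation in two passes. Up to factors polylogarithmic in n, the central step takes time $(mk^2|\Gamma|)^{1+o(1)}$ and $(k^2|\Gamma|)^{1+o(1)}$, respectively.*

PROOF. Both summaries move each input point to a representative within some distance $a$, and record the count of each color there. This defines a weighted set $U$. An optimal fair clustering induces a fair assignment of $U$ of cost at most $a+OPT_f$.

If $\sigma$ has cost $b$, Theorem 3.2 gives a nearly fair assignment of $U$ of cost at most $b+2a+2\,OPT_f$. The second round or pass distributes the original points according to these counts. This preserves all loads, and the final cost is at most $3a+b+2\,OPT_f$.

In MPC, farthest-first traversal is run on each machine and then on $U$. So $a,b\le2\,OPT_v$ by Fact 2.6, and $|U|\le mk|\Gamma|$.

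In the stream, the representatives for a guess $\tau$ are more than $2\tau$ apart, and $a\le2\tau$. Every guess $\tau\ge OPT_v$ therefore produces at most k representatives. Take the smallest guess that produces at most k, so that $\tau\le(1+\varepsilon)OPT_v$, and use its representatives as centers. Then $b=0$ and $|U|\le k|\Gamma|$. Rescaling $\varepsilon$ finishes the proof. □

Each ratio is one more than in [5]. In exchange, the central step takes time almost linear in the number of variables of the LP it replaces.

### 5.2 Removing the central machine

Here the input is the distance matrix, distributed over the machines. We use two results about logspace-uniform Boolean circuits of polynomial size, fan-in two and depth $O(\log^2n)$. Such circuits compute a maximal independent set [18]. Given random bits, they also find a perfect matching with probability at least $1/2$ whenever one exists [19]. Parallel repetition makes the failure probability polynomially small.

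PROOF OF THEOREM 1.3, UPPER BOUND. Perform the following steps in parallel for every entry $\tau$ of the distance matrix.

1. Compute a maximal independent set $C$ in the graph joining points at distance at most $2\tau$. Discard $\tau$ if $|C|>k$.
2. Assign each point to a nearest center in $C$, and let $y_c$ be the cluster sizes.
3. For each $(c,\ell)$, create $\lceil\beta_\ell y_c\rceil$ *slots* and mark $\lfloor\alpha_\ell y_c\rfloor$ of them as mandatory. Join each point $x$ to all slots of $(c,\ell(x))$ with $d(x,c)\le4\tau$.
4. For each $c$, create $\sum_\ell\lceil\beta_\ell y_c\rceil-y_c$ *dummies* and join them to all non-mandatory slots of $c$. This number is nonnegative, because feasibility implies $\sum_\ell\beta_\ell\ge1$.
5. Find a perfect matching between the slots on one side and the points and dummies on the other.

Return the assignment given by the smallest successful $\tau$.

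In a perfect matching, the dummies leave exactly $y_c$ slots of $c$ to real points, including all mandatory slots. The matching therefore gives a nearly fair assignment with sizes $y_c$ and cost at most $4\tau$. Conversely, any such assignment gives a perfect matching: place the points in mandatory slots first, and give the unused slots to the dummies.

For $\tau=OPT_f$, each optimal cluster contains at most one point of $C$, so $|C|\le k$. By maximality, Step 2 has cost at most $2\tau$. Theorem 3.2 then shows that the matching exists. With high probability, the output has cost at most $4\,OPT_f$.

The graph has polynomial size, and building it needs only comparisons, counting and arithmetic on $O(\log n)$-bit numbers. The whole algorithm is thus a uniform randomized circuit of polynomial size and depth $O(\log^2n)$.

We evaluate this circuit in the standard way (compare [12]). Cut it into $O(\log n)$ slices of depth $\lfloor(\delta/2)\log_2n\rfloor$, and give each gate its own machine. A gate is determined by at most $n^{\delta/2}$ values from earlier slices. Broadcast trees of degree $n^{\delta/2}$ deliver these values in $O(1/\delta)$ rounds. The total is $O(\log n)$ rounds. □

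PROOF OF THEOREM 1.3, LOWER BOUND. Suppose an algorithm has constant ratio $\rho$ and constant violation $\lambda$. Let $F$ be an instance of the cycle problem on $\nu$ vertices, and fix two vertices $s\ne t$. Set $M=\lfloor2\lambda\nu\rfloor+1$ and $D=\lfloor\rho\rfloor+1$.

Place $M$ red and $M$ blue points at every vertex. Add $M$ more red points at $s$ and $M$ more blue points at $t$. Take $k=\nu$, all bounds equal to $1/2$, and the distances of $F$ capped at $D$. A single cluster is fair, so the instance is feasible. It has $n=\Theta(\nu^2)$ points, and since $D$ is constant it can be built in $O(1)$ rounds.

Suppose $s$ and $t$ are connected. Open a center at every vertex, and let each vertex on a path from $s$ to $t$ send $M$ of its own red points to the next vertex. This clustering is fair and has cost 1, so the algorithm returns cost less than $D$.

Suppose they are not connected. In a clustering of cost less than $D$, each cluster lies within one cycle. With violation $\lambda$, a cluster has at most $2\lambda$ more red points than blue points. The cycle of $s$ has a red surplus of $M>2\lambda k$, so no such clustering exists.

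The cost of the output therefore reveals whether $s$ and $t$ are connected. Run this test for all $t$ in parallel, taking the majority of $O(\log\nu)$ repetitions. This solves the cycle problem on polynomially many machines of memory $O(\nu^{2\delta})$. Since $2\delta<1$, the conjecture forces $\Omega(\log\nu)=\Omega(\log n)$ rounds. □

## 6 CONCLUSION

In fair clustering, the LP is needed only to choose the cluster sizes, and the sizes of an unfair solution are good enough up to an additive $2\,OPT_f$. For weighted fair assignment this gives ratio 3 by flows, and any better ratio is as hard as general linear programming.

Our results are theoretical, and we have not evaluated them experimentally. Two questions remain open. First, Theorem 1.2(b) concerns fixed centers, so it does not rule out a ratio below 4 for FAIR k-CENTER in almost-linear time. Second, the algorithm of Theorem 1.3 uses polynomial total memory, and we do not know whether near-linear total memory suffices.

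## REFERENCES

[1] S. Ahmadian, A. Epasto, R. Kumar, and M. Mahdian. 2019. Clustering without over-representation. In *KDD*.

[2] H.-C. An, A. Bhaskara, C. Chekuri, S. Gupta, V. Madan, and O. Svensson. 2015. Centrality of trees for capacitated k-center. *Mathematical Programming* 154.

[3] M. Bateni, H. Esfandiari, H. Fichtenberger, M. Henzinger, R. Jayaram, V. Mirrokni, and A. Wiese. 2023. Optimal fully dynamic k-center clustering for adaptive and oblivious adversaries. In *SODA*.

[4] S. K. Bera, D. Chakrabarty, N. Flores, and M. Negahbani. 2019. Fair algorithms for clustering. In *NeurIPS*.

[5] S. K. Bera, S. Das, S. Galhotra, and S. S. Kale. 2022. Fair k-center clustering in MapReduce and streaming settings. In *WWW*.

[6] I. O. Bercea, M. Groß, S. Khuller, A. Kumar, C. Rösner, D. R. Schmidt, and M. Schmidt. 2019. On the cost of essentially fair clusterings. In *APPROX*.

[7] M. Böhm, A. Fazzone, S. Leonardi, and C. Schwiegelshohn. 2020. Fair clustering with multiple colors. arXiv:2002.07892.

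[8] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. 2023. A deterministic almost-linear time algorithm for minimum-cost flow. In *FOCS*.

[9] M. Ceccarello, A. Pietracaprina, and G. Pucci. 2024. Fast and accurate fair k-center clustering in doubling metrics. In *WWW*.

[10] F. Chierichetti, R. Kumar, S. Lattanzi, and S. Vassilvitskii. 2017. Fair clustering through fairlets. In *NeurIPS*.

[11] M. Ding, R. Kyng, and P. Zhang. 2022. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. In *ICALP*.

[12] F. Frei and K. Wada. 2019. Efficient circuit simulation in MapReduce. In *ISAAC*.

[13] N. Funk, A. Hennes, J. Hillebrand, and S. Sturm. 2026. Constant-factor approximations for doubly constrained fair k-center, k-median and k-means. In *SWAT*. arXiv:2604.16061.

[14] M. Ghaffari, F. Kuhn, and J. Uitto. 2019. Conditional hardness results for massively parallel computation from distributed lower bounds. In *FOCS*.

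[15] T. F. Gonzalez. 1985. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science* 38.

[16] E. Harb and H. S. Lam. 2020. KFC: A scalable approximation algorithm for k-center fair clustering. In *NeurIPS*.

[17] S. Khuller and Y. J. Sussmann. 2000. The capacitated k-center problem. *SIAM Journal on Discrete Mathematics* 13.

[18] M. Luby. 1986. A simple parallel algorithm for the maximal independent set problem. *SIAM Journal on Computing* 15.

[19] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. 1987. Matching is as easy as matrix inversion. *Combinatorica* 7.

[20] D. Průša and T. Werner. 2019. Solving LP relaxations of some NP-hard problems is as hard as solving any linear program. *SIAM Journal on Optimization* 29.

[21] X. Wu, Q. Feng, Z. Huang, J. Xu, and J. Wang. 2024. New algorithms for distributed fair k-center clustering: Almost accurate as sequential algorithms. In *AAMAS*.
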